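# A Short Error Analysis of the ERM Algorithm with Unbounded and Non-Identical Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Wang gave a learning rate for least squares empirical risk minimization when the outputs are unbounded and both the marginal and the conditional distributions drift. We prove their theorem with one exponential moment estimate and one union bound. The proof needs no truncation, no ratio inequality and no quoted concentration inequality. With a different radius for the hypothesis space, it also gives a faster rate.

## Keywords

Learning Theory, ERM, Non-Identical Sampling, Unbounded Sampling, Exponential Moment

## 1. Introduction

Regression is the problem of recovering the dependence of an output on an input from finitely many observations. Let $X$ be a compact metric space, let $Y\subset\mathbb R$, and let $\rho$ be a probability measure on $Z=X\times Y$ with marginal $\rho_X$ and conditional distributions $\rho(y|x)$. The generalization error and the regression function are

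$$\mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad f_\rho(x)=\int_Y y\,d\rho(y|x).$$

Expanding the square shows that the excess generalization error is

$$A(f):=\mathcal E(f)-\mathcal E(f_\rho)=\int_X(f-f_\rho)^2\,d\rho_X.\tag{1}$$

Given a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ and a hypothesis space $\mathcal H\subset C(X)$, empirical risk minimization (ERM) returns a function

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

We work in the setting of Nie and Wang [1] and assume, as they do, that the minimum is attained. The $z_i$ are independent, and $z_i$ has its own distribution $\rho^{(i)}$. We write $\mathbb E$ and $\mathbb E^{(i)}$ for expectation under $\rho$ and $\rho^{(i)}$.

The drift is measured against Hölder functions, as in [2] [3]. Fix $0<s<1$. For a function $\varphi$ on $X$ or on $Y$, put

$$|\varphi|_s=\sup_{a\ne a'}\frac{|\varphi(a)-\varphi(a')|}{\operatorname{dist}(a,a')^s},\qquad \|\varphi\|_{C^s}=\|\varphi\|_\infty+|\varphi|_s .$$

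The polynomial convergence conditions require constants $b,C_b>0$ such that, for all $i$ and $x$,

$$\Big|\int_X\varphi\,d\rho_X^{(i)}-\int_X\varphi\,d\rho_X\Big|\le C_b\,i^{-b}\|\varphi\|_{C^s},\qquad \varphi\in C^s(X),\tag{2}$$

$$\Big|\int_Y\varphi\,d\rho^{(i)}(y|x)-\int_Y\varphi\,d\rho(y|x)\Big|\le C_b\,i^{-b}\|\varphi\|_{C^s},\qquad \varphi\in C^s(Y).\tag{3}$$

Boundedness of the output is replaced by the moment condition of [4], which allows Gaussian noise. There are $C,M>0$ such that, for all $i$, $x$ and all integers $\ell\ge2$,

$$\mathbb E(|y|^\ell\mid x)\le C\,\ell!\,M^\ell,\tag{4}$$

$$\mathbb E^{(i)}(|y|^\ell\mid x)\le C\,\ell!\,M^\ell.\tag{5}$$

Let $H$ be a Banach space with a bounded inclusion $I:H\to C(X)$. The hypothesis space will be a ball $\mathcal H_R=\{f\in H:\|f\|_H\le R\}$. Two standard notions describe its size and its approximation power.

**Definition 1.** *For $\mathcal F\subset C(X)$, the covering number $\mathcal N(\mathcal F,\varepsilon)$ is the least size of a cover of $\mathcal F$ by sup-norm balls of radius $\varepsilon$.*

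The capacity condition is that, for some $r,C_r>0$,

$$\log\mathcal N(\mathcal H_1,\varepsilon)\le C_r\varepsilon^{-r},\qquad\varepsilon>0.\tag{6}$$

**Definition 2.** *For $0<\theta<1$, a function $f\in L^2_{\rho_X}$ belongs to the interpolation space $(L^2_{\rho_X},H)_{\theta,\infty}$ if*

$$\|f\|_{\theta,\infty}:=\sup_{t>0}\,t^{-\theta}\inf_{h\in H}\big\{\|h-f\|_{L^2_{\rho_X}}+t\|h\|_H\big\}<\infty .$$

The last assumption is Hölder regularity: for some $C_s>0$,

$$|f|_s\le C_s,\qquad f\in\mathcal H_1\cup\{f_\rho\}.\tag{7}$$

The rates are expressed through

$$v_b(m)=\begin{cases}m^{-b},&0<b<1,\\ (\log m)/m,&b=1,\\ 1/m,&b>1,\end{cases}\qquad\quad \gamma_0(m)=\max\big\{v_b(m),\,m^{-1/(1+r)}\big\}.$$

**Theorem 1** (Nie and Wang [1]). *Assume* (2)–(7), *and let $f_\rho\in(L^2_{\rho_X},H)_{\theta,\infty}$ for some $0<\theta<1$. Given an integer $p\ge1$, set*

$$\gamma(m)=\max\big\{v_b(m)^{(p-1)/p},\,m^{-1/(1+r)}\big\},\qquad R=\gamma(m)^{-1/\left(r+\frac2{1-\theta}\right)},$$

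*and take $\mathcal H=\mathcal H_R$. For every $0<\delta<1$, with confidence at least $1-\delta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\tilde C\,\gamma(m)^{\frac{2\theta}{r-r\theta+2}}\log\frac3\delta,$$

*where $\tilde C$ depends on neither $m$ nor $\delta$.*

**Remark 1.** In [1], condition (7) is written with one constant for all $f\in H$. Since $H$ is a linear space, a literal reading would allow only constant functions. Our condition follows from that version, and also from the version on any ball $\mathcal H_R$ with $R\ge1$, so both readings are covered. Independence is used tacitly in [1], through Bennett's inequality.

A different radius removes $p$ and increases the exponent.

**Corollary 1.** *Under the same assumptions, take $\mathcal H=\mathcal H_R$ with $R=\gamma_0(m)^{-(1-\theta)/2}$. Then, with confidence at least $1-\delta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\tilde C\,\gamma_0(m)^{\theta}\log\frac3\delta .$$

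ERM with unbounded outputs was studied in [5], and a coefficient-based algorithm with non-identical unbounded samples in [6]. The only earlier proof of Theorem 1 that we know is the original one. It separates two drift errors from two sample errors, and truncates the output at a level depending on $p$. It then uses two forms of Bennett's inequality and a ratio inequality to control three events. These concern a comparison function, a net of $\mathcal H$, and the empirical mean of $|y|$.

Here the comparison function and the discretization error are built into a single random variable for each point of the net. Its exponential moment is computed at a fixed input $x$. In that computation the drift of the conditional mean appears squared, so a crude bound from second moments suffices.

The ingredients have precedents.

- Combining an exponential bound for the excess loss with a union bound is classical; see Barron [7]. The direct Cramér–Chernoff treatment of ERM is developed in [8] [9].
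- The closest argument is that of Balázs, György and Szepesvári [10, Theorem 1] for i.i.d. samples. It uses an exponential moment condition and a Lipschitz envelope of the loss, with separate events for the envelope and the comparison function.
- Lowering the loss by an envelope is one-sided bracketing, familiar from likelihood theory [11]. Our power series estimate is the one in the usual proof of Bernstein's inequality.
- Squared drift of the regression function also appears in the work of Brock and Nagler [12], for bounded losses and under different assumptions.
- The approximation bound is due to Smale and Zhou [13].

Our contribution is to combine these ideas into a short proof under (2)–(7). None of the cited results is assumed below.

## 2. Error Reduction

We first reduce the problem to finitely many functions. Fix any $R\ge1$, let $\mathcal H=\mathcal H_R$, and put

$$M_1=(1+C)M,\qquad \kappa=2+\|I\|+C_s+M_1,\qquad B=\kappa R .$$

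The conditional moments in (4) and (5) are at most $\ell!\,M_1^\ell$. This also holds for $\ell=1$, by the Cauchy–Schwarz inequality and $\sqrt{2C}\le1+C$. In particular $\|f_\rho\|_\infty\le M_1$, so (7) gives

$$\|f\|_{C^s}\le B,\qquad f\in\mathcal H\cup\{f_\rho\}.\tag{8}$$

Let $U(y)=2(B+|y|)$. Factoring a difference of squares gives

$$\big|(f(x)-y)^2-(g(x)-y)^2\big|\le|f(x)-g(x)|\,U(y),\qquad f,g\in\mathcal H.\tag{9}$$

By Minkowski's inequality, the conditional $L^\ell$ norm of $U$ is at most $2B+2M_1(\ell!)^{1/\ell}$. Hence

$$\mathbb E(U^\ell\mid x)\le\ell!\,(4B)^\ell,\qquad\mathbb E^{(i)}(U^\ell\mid x)\le\ell!\,(4B)^\ell,\qquad\ell\ge1.\tag{10}$$

Set $\eta=2Rm^{-1/(1+r)}$, so that $\eta\le B$. Take a minimal cover of $\mathcal H$ by balls of radius $\eta/2$ and choose a point of $\mathcal H$ in each ball. These points form an $\eta$-net $\mathcal G\subset\mathcal H$. By (6) and scaling, its size $N$ satisfies

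$$\log N\le C_r\,m^{r/(1+r)}.\tag{11}$$

Fix a comparison function $h\in\mathcal H$ that does not depend on the sample. For $g\in\mathcal G$ define

$$W_g(x,y)=(g(x)-y)^2-(h(x)-y)^2-\eta\,U(y).$$

**Lemma 1.** *For every sample $\mathbf z$ there is $g\in\mathcal G$ with*

$$\sum_{i=1}^mW_g(z_i)\le0\qquad\text{and}\qquad A(f_{\mathbf z})\le A(g)+4B\eta .$$

*Proof.* Choose $g\in\mathcal G$ with $\|g-f_{\mathbf z}\|_\infty\le\eta$. By (9),

$$W_g(z_i)\le(f_{\mathbf z}(x_i)-y_i)^2-(h(x_i)-y_i)^2 .$$

The sum of the right sides is at most $0$, because $f_{\mathbf z}$ minimizes the empirical error. For the second claim, integrate (9) against $\rho$ and use $\mathbb EU\le4B$. ∎

It remains to show that $\sum_iW_g(z_i)\le0$ is unlikely when $A(g)$ is large.

## 3. Drift Errors

Each of the conditions (2) and (3) is used once, in the next lemma. Write

$$\Delta_i(x)=\mathbb E^{(i)}(y\mid x)-f_\rho(x),\qquad C_1=3C_b+2CM^2 .$$

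The unbounded function $y$ cannot be inserted in (3). We use $\sin(ty)$ instead, as when recovering a mean from a characteristic function.

**Lemma 2.** *For all $i\ge1$, $f\in\mathcal H$ and $x\in X$,*

$$\Big|\int_X(f-f_\rho)^2\,d\rho_X^{(i)}-A(f)\Big|\le4C_bB^2i^{-b},\qquad\Delta_i(x)^2\le C_1^2\,i^{-b}.$$

*Proof.* Since $|\varphi^2|_s\le2\|\varphi\|_\infty|\varphi|_s$, we have $\|\varphi^2\|_{C^s}\le\|\varphi\|_{C^s}^2$. Thus $\|(f-f_\rho)^2\|_{C^s}\le4B^2$ by (8), and (2) gives the first bound.

For $0<t\le1$, the function $y\mapsto\sin(ty)$ has $C^s$ norm at most $3$, because

$$|\sin(ty)-\sin(ty')|\le\min\{2,|y-y'|\}\le2|y-y'|^s .$$

Also $|ty-\sin(ty)|\le t^2y^2/2$ by Taylor's formula. So (3), together with (4) and (5) for $\ell=2$, gives

$$t\,|\Delta_i(x)|\le3C_b\,i^{-b}+2CM^2t^2 .$$

Take $t=i^{-b/2}$. ∎

## 4. Sample Error Estimate

The main step is the following exponential moment bound. Set

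$$\lambda=\frac1{512B^2},\qquad C_2=16\,(C_b+C_1^2).$$

**Proposition 1.** *For every $g\in\mathcal G$ and $i\ge1$,*

$$\mathbb E^{(i)}e^{-\lambda W_g}\le\exp\Big\{\frac\lambda2\big(3A(h)-A(g)+10B\eta+C_2B^2i^{-b}\big)\Big\}.$$

*Proof.* Fix $x$ and abbreviate

$$u=(g(x)-f_\rho(x))^2,\qquad v=(h(x)-f_\rho(x))^2,\qquad a=g(x)-h(x).$$

Then $|a|\le2B$, $a^2\le2(u+v)$, and $W_g=u-v-2a\,(y-f_\rho(x))-\eta U$. We take conditional expectations in

$$e^{-\lambda W_g}\le1-\lambda W_g+\sum_{\ell\ge2}\frac{\lambda^\ell|W_g|^\ell}{\ell!}.$$

For the linear term, (10) and $2a\Delta_i\le a^2/8+8\Delta_i^2$ give

$$-\mathbb E^{(i)}(W_g\mid x)\le v-u+\frac{a^2}8+8\Delta_i(x)^2+4B\eta.\tag{12}$$

For the other terms, (9) gives $|W_g|\le(|a|+\eta)U$. Put $q=4\lambda B(|a|+\eta)$, so that $q\le12\lambda B^2<1/2$. By (10),

$$\sum_{\ell\ge2}\frac{\lambda^\ell\,\mathbb E^{(i)}(|W_g|^\ell\mid x)}{\ell!}\le\sum_{\ell\ge2}q^\ell\le2q^2=\frac\lambda{16}(|a|+\eta)^2\le\frac\lambda8(a^2+\eta^2).\tag{13}$$

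Combining (12) and (13) with $a^2/4\le(u+v)/2$ and $\eta^2/8\le B\eta$, we obtain

$$\mathbb E^{(i)}\big(e^{-\lambda W_g}\mid x\big)\le1+\frac\lambda2\big(3v-u+16\Delta_i(x)^2+10B\eta\big).$$

Now integrate over $x$. By Lemma 2 and $B\ge1$,

$$\int_X\big(3v-u+16\Delta_i^2\big)\,d\rho_X^{(i)}\le3A(h)-A(g)+C_2B^2i^{-b}.$$

The inequality $1+w\le e^w$ finishes the proof. ∎

A union bound now controls $f_{\mathbf z}$. Write $\sigma_m=\frac1m\sum_{i=1}^mi^{-b}$.

**Proposition 2.** *For every $0<\delta<1$, with confidence at least $1-\delta$,*

$$A(f_{\mathbf z})\le3A(h)+14B\eta+C_2B^2\sigma_m+\frac{1024B^2}m\log\frac N\delta .$$

*Proof.* Let $T=3A(h)+10B\eta+C_2B^2\sigma_m$. For each $g\in\mathcal G$, Markov's inequality, independence and Proposition 1 give

$$\operatorname{Prob}\Big\{\sum_{i=1}^mW_g(z_i)\le0\Big\}\le\prod_{i=1}^m\mathbb E^{(i)}e^{-\lambda W_g}\le\exp\Big\{\frac{\lambda m}2\big(T-A(g)\big)\Big\}.\tag{14}$$

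This is at most $\delta/N$ whenever $A(g)>T+\frac2{\lambda m}\log\frac N\delta$. So, with confidence at least $1-\delta$, every such $g$ has $\sum_iW_g(z_i)>0$. On this event, the function $g$ from Lemma 1 must satisfy $A(g)\le T+\frac2{\lambda m}\log\frac N\delta$. Adding $4B\eta$ gives the claim. ∎

## 5. Approximation Error and Total Error

Only the choices of $h$ and $R$ remain.

*Proof of Theorem 1 and Corollary 1.* For now keep $R\ge1$ arbitrary. Let $L=1+\|f_\rho\|_{\theta,\infty}$ and $t=(L/R)^{1/(1-\theta)}$. By Definition 2, some $h\in H$ satisfies

$$\|h-f_\rho\|_{L^2_{\rho_X}}+t\|h\|_H\le Lt^\theta .$$

Then $\|h\|_H\le Lt^{\theta-1}=R$, so $h\in\mathcal H$. Moreover,

$$A(h)\le L^2t^{2\theta}=L^{\frac2{1-\theta}}R^{-\frac{2\theta}{1-\theta}}.$$

Comparing $\sum_i i^{-b}$ with an integral gives $\sigma_m\le c_b\gamma_0(m)$, where $c_b$ equals $1/(1-b)$, $2$ or $b/(b-1)$ for $b<1$, $b=1$ or $b>1$ respectively. The definition of $\eta$ and (11) give

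$$\eta\le B\gamma_0(m),\qquad\frac1m\log\frac N\delta\le(C_r+1)\,\gamma_0(m)\log\frac3\delta .$$

Substitute these bounds into Proposition 2 and recall that $B=\kappa R$. With confidence at least $1-\delta$,

$$A(f_{\mathbf z})\le\tilde C\max\Big\{R^{-\frac{2\theta}{1-\theta}},\,R^2\gamma_0(m)\Big\}\log\frac3\delta,\tag{15}$$

where

$$\tilde C=3L^{\frac2{1-\theta}}+\kappa^2\big(14+C_2c_b+1024(C_r+1)\big).$$

This constant does not depend on $m$, $\delta$, $R$ or $p$.

For Theorem 1, note that $0\le v_b(m)\le1$ implies $\gamma_0(m)\le\gamma(m)\le1$. The prescribed radius therefore satisfies $R\ge1$, and

$$R^2\gamma_0(m)\le R^{2+r}\gamma(m)=R^{-\frac{2\theta}{1-\theta}}=\gamma(m)^{\frac{2\theta}{r-r\theta+2}}.$$

Thus (15) is the asserted bound.

For Corollary 1, the radius is again at least $1$, and both entries of the maximum in (15) equal $\gamma_0(m)^\theta$. ∎

## 6. Summary and Future Work

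The learning rate of [1] follows from an exponential moment bound for the variables $W_g$ and a union bound over a net. The same calculation gives (15) for every radius $R\ge1$, and hence the faster rate of Corollary 1.

We do not claim that this faster rate is optimal. The term $m^{-1/(1+r)}$ comes from using a net at a single scale, and chaining as in [10] may improve it at the cost of a longer proof. It would also be useful to find equally short arguments for regularized algorithms and for mixing samples.
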